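# Optimal Triggering with a State-Dependent Price: The Transmission Rate Can Depend Arbitrarily on the Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effect of the transmission price on the communication load of an optimally triggered linear system is investigated. The cost is quadratic, undiscounted, and of infinite horizon, with a price proportional to the state penalty. For first-order plants whose state does not reach the origin exactly, a higher price never raises the long-run transmission rate. For second-order plants no such law exists. Given finitely many prices and arbitrary target rates in $[0,1]$, a second-order plant with two inputs, a stabilizing gain, and a state weight are constructed such that, from almost every initial state, every optimal schedule meets the target at each price to a prescribed accuracy. This is proved both for Zero-Order-Hold and for zero input between transmissions, and it survives small perturbations of the loop. If the order and the number of inputs are unrestricted, every continuous rate curve on a compact interval of positive prices can be approximated uniformly. Finally, a single-input example is solved exactly, in which raising the price raises the rate from $1/2$ to $2/3$.

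## I. Introduction

The sensors of a Networked Control System (NCS) share a communication medium, so each control loop should leave as much of it as possible to the others. In *optimal* triggering this is pursued by charging the loop for its transmissions. A designer who finds the network overloaded will naturally raise the charge and solve the problem again.

Heydari [1] formulated optimal triggering for a deterministic plant with a given stabilizing controller. Over an infinite horizon, a constant charge may make the cost infinite, while discounting spoils the use of the value function as a Lyapunov function. The remedy proposed in [1] is the running cost $Q(x)+c(x)v$, where $v\in\{0,1\}$ is the triggering decision and the price $c(x)$ vanishes at the origin. The infinite-horizon example of that paper uses $c(x)=2Q(x)$. This raises a question which is not addressed there: *if the price is scaled up, does the loop transmit less often?*

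The related literature falls into three groups.

a) Constant prices and rate constraints are used to trade performance against traffic in [2]–[4]. With a constant price and an average cost, the rate is itself a term of the cost, and comparing two optimal policies shows that it cannot increase with the price. This remains true even when individual decisions are not monotone in the price, as in non-indexable bandits [5].

b) The traffic generated by a *given* triggering rule is analyzed through the direction of the state in [6]–[8]. Visit frequencies of circle maps with two branches are studied in [9].

c) In economics, aggregate excess demand is known to be essentially arbitrary [10], and so are optimal dynamics under heavy discounting [11]. In those results the utility functions range over an infinite-dimensional class.

The design of state-dependent prices for a desired network utilization is mentioned as future work in [12]. To the best of the author's knowledge, the dependence of the optimal rate on the price of [1] has not been analyzed.

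The contribution of this study is showing that, for linear plants, monotonicity holds in order one (barring exact arrival at the origin) and fails completely in order two. Although second-order loops have only a few parameters, they approximate any finite table of prices and rates, from almost every initial state. Loops of higher order approximate any continuous rate curve on a compact interval of prices. These constructions use full actuation, nearly deadbeat gains, and a small state weight. A single-input example with moderate numbers shows that a reversal does not need these features.

Two ideas are borrowed. Making an optimal policy myopic through heavy discounting follows [11]. Programming many values with one large frequency is the device behind the infinite VC dimension of sinusoids [13].

Section II formulates the problem, and Section III gives the first-order result and the idea of the constructions. Sections IV to VI contain the main results. The example is solved in Section VII, followed by conclusions.

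## II. Problem Formulation

Let the plant be
$$x_{k+1}=Ax_k+Bu_k,\qquad x_k\in\mathbb R^n,$$
and let $K$ be a gain for which $A+BK$ is Schur. The controller keeps a memory $d_k$. With $v_k=1$ denoting a transmission,
$$(u_k,d_{k+1})=\begin{cases}(Kx_k,\,Fx_k),&v_k=1,\\ (Kd_k,\,Fd_k),&v_k=0.\end{cases}$$
The loop is started by a transmission, i.e., $v_0=1$. In the terminology of [1], $F=I$ is Zero-Order-Hold (ZOH), $F=0$ is No Feedback, No Control (NFNC), and a general $F$ is Generalized ZOH. The cost is
$$J=\sum_{k=0}^\infty(\eta+\alpha v_k)|x_k|^2, \tag{1}$$
where $\eta>0$ is the state weight and $\alpha>0$ is the *price*. Any inner-product norm may be used, since a change of coordinates makes it Euclidean.

Optimal schedules exist, because $J$ is lower semicontinuous on the compact set of binary sequences. The *lower* and *upper rates* of a schedule are the lower and upper limits of $\frac1T\sum_{k<T}v_k$.

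**Definition 1.** A loop *has rate $r$ within $\delta$ at price $\alpha$* if, for almost every $x_0$, the lower and upper rates of every optimal schedule belong to $(r-\delta,r+\delta)$.

The time from one transmission to the next is called a *hold*. During a hold which starts at $x$, the state after $l$ steps is $M_lx$, where $M_0=I$ and $M_1=A+BK$. The optimal cost $V(x)$ satisfies
$$V(x)=\alpha|x|^2+\min_{1\le j\le\infty}\Big(\eta\sum_{l<j}|M_lx|^2+V(M_jx)\Big), \tag{2}$$
where the last term is omitted for $j=\infty$. Every hold of an optimal schedule attains this minimum. If $\|M_1\|<1$, comparison with permanent transmission gives
$$(\alpha+\eta)|x|^2\le V(x)\le\frac{\alpha+\eta}{1-\|M_1\|^2}\,|x|^2 . \tag{3}$$

## III. Basic Idea for the Solution

The price does control one measure of traffic. Take optimal schedules at two prices, from the same $x_0\ne0$, and compare each with the other. At the higher price, $\sum v_k|x_k|^2$ is no larger and $\sum|x_k|^2$ is no smaller. Hence the *weighted* fraction $\sum v_k|x_k|^2/\sum|x_k|^2$ is non-increasing in $\alpha$. The network, however, is occupied equally by every packet. For first-order plants the unweighted rate is monotone too.

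**Theorem 1.** *Let $n=1$, let $F$ be arbitrary, and let $\alpha<\alpha'$. Consider optimal schedules at these two prices whose trajectories never reach the origin. Then every hold of the first is at most as long as every hold of the second. In particular, the upper rate at $\alpha'$ does not exceed the lower rate at $\alpha$.*

*Proof:* Let $s_j=\eta\sum_{l<j}M_l^2$ and $M_\infty=0$. By (2), $(1-M_j^2)V(1)\le\alpha+s_j$, with equality for optimal holds. If $j$ and $j'$ are holds of the two schedules, then
$$\frac{\alpha+s_j}{1-M_j^2}\le\frac{\alpha+s_{j'}}{1-M_{j'}^2},\qquad \frac{\alpha'+s_{j'}}{1-M_{j'}^2}\le\frac{\alpha'+s_j}{1-M_j^2},$$
with positive denominators. Multiplying these inequalities gives $(\alpha'-\alpha)(s_j-s_{j'})\le0$. If $j>j'$, then $s_j-s_{j'}\ge\eta M_{j'}^2>0$, which is a contradiction. ∎

In order two, a decision also changes the *direction* of the state. A change which hardly affects the cost may then determine all later traffic. Let $e(\theta)=(\sin\theta,\cos\theta)^T$, where directions $\theta$ are taken modulo $\pi$. Let $R_\phi$ be the rotation with $R_\phi e(\theta)=e(\theta+\phi)$.

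The second-order constructions use $R_{\Delta+\psi}$, where $\Delta=\pi/q$, $q$ is an integer, and $\psi>0$ is small. Modulo $\Delta$, this rotation advances the direction by only $\psi$ per step. The direction therefore meets a decision boundary at a well-defined point, which depends on the price. That point is then mapped to a direction $\vartheta$, and the slow advance starts again. Its duration is proportional to the fractional part of $-q\vartheta/\pi$. The next lemma allows these fractional parts to be assigned independently at different prices.

**Lemma 1.** *Let $\vartheta_1(\kappa),\dots,\vartheta_p(\kappa)$ be real-analytic on an open interval, with linearly independent derivatives. Then, for some $\kappa$, the vectors of fractional parts of $(-q\vartheta_i(\kappa)/\pi)_{i\le p}$, $q\ge4$, are dense in $[0,1]^p$.*

*Proof:* A nontrivial integer relation among $\pi,\vartheta_1(\kappa),\dots,\vartheta_p(\kappa)$ cannot hold identically, so it holds for at most countably many $\kappa$. Choose $\kappa$ for which there is no relation. The claim is then Kronecker's theorem [14, Thm. 442]. ∎

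## IV. Second-Order Plants with Zero-Order-Hold

**Theorem 2.** *Let distinct prices $\alpha_1,\dots,\alpha_p>0$, rates $r_1,\dots,r_p\in[0,1]$, and $\delta>0$ be given. With $n=2$ and $B=I$, there is a nonempty open set of $(A,K,\eta)$ for which $A+K$ is Schur and the ZOH loop has rate $r_i$ within $\delta$ at price $\alpha_i$, for every $i$.*

The plant will be an oscillator with a period of about $N\ge3$ steps. The following lemma, proved in the Appendix, allows the effects of the holds $1$ and $N+1$ to be prescribed. It applies to matrices $P_0,P_1$ in either of two cases:

1. The matrices are real $2\times2$ and $P_1-P_0$ has non-real eigenvalues. Here $S$ denotes a matrix in the span of $I$ and $P_1-P_0$ with $S^2=-I$.
2. The state space is a complex vector space and the matrices are complex-linear. Here $S$ denotes multiplication by $\sqrt{-1}$.

Let $Z=\exp(2\pi S/N)$ and $\eta'>0$. For integers $t\ge0$, define $P_t=P_0+t(P_1-P_0)$ and
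$$G(x)=\sum_{l=1}^N\big|(Z^l-Z)(I-Z)^{-1}x\big|^2,\qquad c_t(x)=|P_tx|^2+t\,\frac{\eta'}{\alpha}\,G(x).$$

**Lemma 2.** *For all small $\varepsilon>0$, there is a ZOH loop with $B=I$, $\eta=\varepsilon^2\eta'$, $M_1=\varepsilon P_0$, and $M_{N+1}=\varepsilon P_1$, having the following property. Every optimal hold from a unit vector $x$ has the form $1+tN$, where $c_t(x)\le\min_{t'}c_{t'}(x)+o(1)$ as $\varepsilon\to0$. This holds uniformly in $x$ and over compact sets of positive prices.*

*Proof of Theorem 2:*

*Step 1: Parameters.* After a small change of the targets, assume $0<r_i<1$. Choose $\Lambda$ with $\Lambda/(1+\Lambda)>\max r_i$. For $0<\kappa<\frac7{16}\min\alpha_i$, let
$$y_i=\tfrac13\sqrt{7-16\kappa/\alpha_i},\qquad \vartheta_i=\operatorname{arccot}y_i .$$
The derivative of $\vartheta_i$ is analytic on $(0,7\alpha_i/16)$ and unbounded at the right endpoint. These endpoints are distinct, so the derivatives are linearly independent. By Lemma 1, fix $\kappa$ and $\Delta=\pi/q$ such that the fractional parts $f_i$ of $-\vartheta_i/\Delta$ satisfy
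$$0<f_i<1,\qquad\Big|\frac{\Lambda f_i}{1+\Lambda f_i}-r_i\Big|<\frac\delta2. \tag{4}$$

The remaining parameters are chosen in this order: $L$ large, $N$ large, and $\varepsilon$ small. Constants in $O(1/L)$ do not depend on these three. Set
$$\psi=\frac{\Delta}{\Lambda N},\quad \phi=\Delta+\psi,\quad P_0=R_\phi,\quad P_1=\frac34\begin{bmatrix}0&-1\\L&0\end{bmatrix},\quad\eta'=\frac{8\pi^2\kappa}{N^3}.$$
The matrix $P_1-P_0+(\cos\phi) I$ is a positive multiple of
$$S=\begin{bmatrix}0&-1/\lambda\\ \lambda&0\end{bmatrix},\qquad\lambda^2=\frac{3L/4+\sin\phi}{3/4+\sin\phi}.$$
Hence Lemma 2 applies. Fix $\alpha=\alpha_i$.

*Step 2: Optimal decisions.* Evaluate $c_t$ at $e(\theta)$, $|\theta|\le\pi/2$. One has $c_0=1$. If $|\theta|\ge3/L$, then $|P_1e(\theta)|\ge1.4$, so $|P_te(\theta)|\ge1.4t-(t-1)\ge1.4$ for all $t\ge1$. If $|\theta|\le3/L$ and $t\ge2$, the first coordinate of $P_te(\theta)$ has magnitude
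$$\tfrac34t\cos\theta+(t-1)\sin(\theta+\phi)\ge1.4 .$$
Thus only the *short* hold $1$ and the *long* hold $N+1$ can be optimal, the latter only for $|\theta|<3/L$.

With $z=(I-Z)^{-1}x$, summation over a period gives
$$G(x)=N\big(|Zz|^2+\tfrac12|z|^2+\tfrac12|Sz|^2\big).$$
Since $2\pi z/N-Sx\to0$, it follows that $\eta'G(x)=\kappa(1+3|Sx|^2)+o(1)$ on unit vectors, as $N\to\infty$. For $|\theta|\le3/L$, one has $|Se(\theta)|^2=O(1/L)$, and therefore
$$c_1-c_0=\tfrac9{16}(L^2\theta^2-y_i^2)+O(1/L).$$
The quadratic form $c_1-c_0$ is thus negative exactly on an arc $(-w,w')$, and positive outside its closure. Both $Lw$ and $Lw'$ equal $y_i+O(1/L)$.

Let $\nu=q\psi/3$. For small $\varepsilon$, the hold must be long on $[-w+\nu,w'-\nu]$ and must be short outside $[-w-\nu,w'+\nu]$.

*Step 3: The recurring cycle.* A short hold adds $\Delta+\psi$ to the direction. The residue modulo $\Delta$ advances by $\psi$, while any $q$ successive multiples of $\Delta$ exhaust all their values modulo $\pi$. So a long hold occurs within $q$ steps after this residue enters $[-w+\nu,w'-\nu]$ from the left. In particular, runs of short holds have bounded length.

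Suppose a long hold at $\theta$ follows at least $q$ consecutive short holds. Then the hold at $\theta-q\psi$ was short. Since $\theta-q\psi\le w'-2\nu$, this forces $\theta-q\psi<-w+\nu$. Hence $|\theta+w|\le2q\psi$, and $L\theta=-y_i+O(1/L)$.

The long hold acts on directions by
$$\Phi(\theta)=\pi/2+\arctan(L\tan\theta).$$
The new direction is therefore $\vartheta_i+O(1/L)$, which is $-f_i\Delta+O(1/L)$ modulo $\Delta$. The next long hold comes after
$$T=\Lambda N\big(f_i+O(1/L)\big)$$
short holds. Since $T\ge q$, the argument repeats forever. Each cycle has $T+1$ transmissions in $T+N+1$ steps. By (4), the lower and upper rates are within $\delta$ of $r_i$.

*Step 4: The other trajectories.* In the remaining case, successive long holds are always separated by fewer than $q$ short holds. Their directions form an infinite sequence in $[-3/L,3/L]$, generated by the maps $\Phi+T\phi$, $0\le T<q$.

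Let $Y$ be the set of first terms of all such sequences. Since $\Phi'\ge L/10$ on this interval, the outer measure of $Y$ satisfies $|Y|\le(10q/L)|Y|$. For $L>10q$, the set $Y$ is null. The initial directions which lead to $Y$ lie in countably many projective images of $Y$, so they form a null set too.

*Step 5: Perturbations.* Once all parameters are fixed, the holds and the runs of short holds have bounded lengths. The argument uses only (3) and finitely many uniform inequalities, each with a positive margin. These concern costs, direction maps, and derivatives of direction maps over a bounded number of steps. They persist for all nearby $(A,K,\eta)$. ∎

## V. Extension to No Feedback, No Control

The infinite-horizon analysis of [1] is presented for NFNC. The same conclusion holds there, although the controller has no memory.

**Theorem 3.** *Theorem 2 remains true with NFNC in place of ZOH. Moreover, both eigenvalues of $A$ can be taken outside the unit circle.*

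The proof is given in the Appendix. The slow advance is now produced by the uncontrolled plant, a slightly unstable oscillator, and the decision boundary arises from an optimal stopping problem. Each silent period is followed by a burst of transmissions whose length does not depend on the price.

## VI. Extension to a Continuum of Prices

Theorems 2 and 3 do not prescribe the rate between the listed prices. With larger plants, the whole curve can be prescribed.

**Theorem 4.** *Let $0<\alpha_-<\alpha_+$, let $r:[\alpha_-,\alpha_+]\to[0,1]$ be continuous, and let $\delta>0$. For each of ZOH and NFNC, there are an order $n$ and a loop $(A,K,\eta)$, with $B=I$ and $A+K$ Schur, which has rate $r(\alpha)$ within $\delta$ at every price $\alpha\in[\alpha_-,\alpha_+]$.*

The proof is given in the Appendix.

One might hope to recover control of the rate by charging $\alpha|x|^m$ with a positive $m\ne2$, while keeping the quadratic state penalty. In that case, the optimal schedules from $\lambda x$ at price $\alpha$ are those from $x$ at price $\alpha\lambda^{m-2}$, for every $\lambda>0$. Consequently, if almost all initial states have a common rate at one price, they have that same rate at every price.

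## VII. Numerical Example

Consider NFNC with $\eta=1$, so that $c(x)=\alpha Q(x)$, and let
$$A=\begin{bmatrix}1&2\\0&0\end{bmatrix},\quad B=\begin{bmatrix}-8\\1\end{bmatrix},\quad K=\begin{bmatrix}\frac18&\frac12\end{bmatrix},\quad M_1=\begin{bmatrix}0&-2\\ \frac18&\frac12\end{bmatrix}.$$
Write $x=(a,b)^T$. One has $M_1^3=-I/8$, and $M_1$ cyclically permutes the three arcs of directions bounded by $a/b=\infty,0,-4$.

Permanent transmission costs $(1+\alpha)W(x)$, where $W(x)=\frac{64}{63}\sum_{l=0}^2|M_1^lx|^2$. Direct calculation gives
$$W(Ax)-W(M_1x)=(a+4b)\big(a-\tfrac5{21}b\big).$$
This is non-positive on the arc $-4\le a/b\le0$, which every nonzero orbit of $M_1$ visits. Skipping one transmission there strictly lowers the cost. Hence every optimal schedule from $x_0\neq0$ has a silent step. Unless $x_0$ lies on one of the lines $a/b\in\{-2,-8,4\}$, the first silent step produces a nonzero multiple of $z=(1,0)^T$.

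From there on, the problem is finite:

- At $z$, transmission is necessary, since $Az=z$.
- At $M_1z=(0,\frac18)^T$, silence leads to $z/4$ and transmission leads to $M_1^2z$.
- At $M_1^2z=(-\frac14,\frac1{16})^T$, both decisions lead to $-z/8$, so silence is optimal.

Only the periodic patterns $10$ and $110$ therefore compete, and
$$V(z)=\min\Big\{\frac{64\alpha+65}{60},\ \frac{260\alpha+277}{252}\Big\}.$$
The optimal rate is $1/2$ for $0<\alpha<5/11$, and it is $2/3$ for every $\alpha>5/11$. In this loop, raising the price from $Q(x)/4$ to $2Q(x)$ increases the traffic by one third.

## VIII. Conclusions

A price proportional to the state penalty keeps the triggering cost finite, but it regulates only a weighted count of transmissions. The actual rate was shown to be monotone for first-order linear plants which do not reach the origin, and approximately arbitrary on any finite list of prices for second-order plants. A bandwidth requirement should therefore be verified separately or imposed as a constraint, as in [15]. It remains open whether Theorems 2 and 3 hold with a single input, and whether Theorem 4 holds with a bounded order.

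## Appendix

***Proof of Lemma 2:*** Take $K=\varepsilon P_0-A$. Under ZOH, successive increments of the state within a hold are multiplied by $A$. Therefore
$$M_j=M_1+(A+\dots+A^{j-1})(M_1-I).$$
The condition $M_{N+1}=\varepsilon P_1$ becomes
$$A+\dots+A^N=E_\varepsilon:=\varepsilon(P_1-P_0)(\varepsilon P_0-I)^{-1}.$$
The polynomial $z+\dots+z^N$ has a simple zero at $\exp(2\pi\sqrt{-1}/N)$, and hence a holomorphic local inverse there.

In the complex case, apply this inverse to $E_\varepsilon$ to obtain $A$. In the real case, $E_\varepsilon$ has non-real eigenvalues for small $\varepsilon$. It belongs to an algebra $\operatorname{span}\{I,S_\varepsilon\}\cong\mathbb C$, with $S_\varepsilon^2=-I$ and $S_\varepsilon\to S$, and the inverse is applied in this algebra. In both cases $A\to Z$.

It follows that $M_l\to(Z^l-Z)(I-Z)^{-1}$. This limit is $N$-periodic in $l$. It vanishes if $l\equiv1\pmod N$ and is invertible otherwise. In particular, $G$ is positive definite. Also, for fixed $t$,
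$$M_{1+tN}=\varepsilon P_0+\varepsilon\sum_{s<t}A^{sN}(P_1-P_0)=\varepsilon\big(P_t+o(1)\big).$$

By (2) and (3), an optimal hold minimizes
$$\frac{\eta'}\alpha\sum_{1\le l<j}|M_lx|^2+\big(1+O(\varepsilon^2)\big)\,\varepsilon^{-2}|M_jx|^2. \tag{5}$$
Choose $t_0$ with $t_0\eta'G(x)/\alpha>\|P_0\|^2+1$ for all unit $x$ and all prices considered. For small $\varepsilon$, every $j>1+t_0N$, including $j=\infty$, is worse than $j=1$. Likewise, $c_t>c_0$ for $t\ge t_0$. For the remaining $j$, expression (5) tends uniformly to infinity unless $j=1+tN$, in which case it tends uniformly to $c_t(x)$. ∎

***Proof of Theorem 3:***

*Step 1: Parameters.* Assume $0<r_i<1$, and choose $\Lambda$ with $1/(1+\Lambda)<\min r_i$. Let $\vartheta_i=\operatorname{arccot}(\kappa/\alpha_i)$ for $\kappa>0$. The derivatives $-\alpha_i/(\alpha_i^2+\kappa^2)$ have distinct poles and are linearly independent. By Lemma 1, fix $\kappa$ and $\Delta=\pi/q$ such that the fractional parts $f_i$ of $-\vartheta_i/\Delta$ satisfy
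$$0<f_i<1,\qquad\Big|\frac1{1+\Lambda f_i}-r_i\Big|<\frac\delta2. \tag{6}$$

Next choose $\gamma>0$ small, then $N$ large, and then $\varepsilon$ small. Below, $o(1)$ refers to $N\to\infty$ with $\gamma$ fixed, and the constants in $O(\cdot)$ do not depend on $\gamma$, $N$, or $\varepsilon$.

Use the norm with $|e(\theta)|^2=g(\theta):=1+\sin^2\theta$. Set
$$\psi=\frac\Delta{\Lambda N},\quad\phi=\Delta+\psi,\quad A=e^{\gamma\psi/2}R_\phi,\quad\eta=\frac{\kappa\gamma^2\psi}3,\quad A+K=\varepsilon P,$$
where $P=DR_{\pi/N}D^{-1}$, $D=\operatorname{diag}(1,H)$, and $H=N/(\pi\gamma)$.

Introduce a second coordinate $\omega$ for directions, defined modulo $N/\gamma$ by
$$-\cot\theta=H\tan(\omega/H).$$
In this coordinate, $P$ adds $1/\gamma$. For the representative with $|\omega|\le N/(2\gamma)$, the number $-\cot\theta$ has the sign of $\omega$ and magnitude at least $|\omega|$. On bounded sets it equals $\omega+o(1)$.

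*Step 2: Optimal stopping.* Fix $\alpha=\alpha_i$. Let $\theta$ be the direction one step after a transmission. Suppose $j\ge0$ silent steps follow, so that the next transmission occurs in direction $y=\theta+j\phi$. By (2) and (3), $j$ minimizes
$$C_j=\frac\eta{\alpha+\eta}\sum_{l<j}e^{\gamma l\psi}g(\theta+l\phi)+e^{\gamma j\psi}g(\theta+j\phi)$$
up to an error which is $o(\psi)$ if $\varepsilon$ is small enough. Since $C_0\le2$, the quantity $s=j\psi$ is at most $(\ln3)/\gamma$.

Let $b=\kappa\gamma/(2\alpha)$ and $\chi(y)=\gamma(b+g(y))+\sin2y$. The mean of $g$ over $q$ successive silent steps is $3/2+o(1)$. Thus, uniformly for bounded $s$,
$$C_j+b=e^{\gamma s}\big(b+g(y)\big)+o(1), \tag{7}$$
$$C_{j+q}-C_j=q\psi\,e^{\gamma s}\big(\chi(y)+o(1)\big). \tag{8}$$

Every pair $(s,y)$ with $s\ge0$ and $y\equiv\theta+s\pmod\Delta$ is attainable up to $o(1)$. By (7), an optimal pair has $s<\Delta$, since otherwise $(s-\Delta,y)$ would be cheaper. Comparison with a pair having $y=0$ and $s<\Delta$ gives
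$$\sin^2y\le(1+b)(e^{\gamma\Delta}-1)+o(1).$$
As $\Delta\le\pi/4$, this yields $|y|\le\sqrt\gamma$. On that interval $\chi'\ge1$, and $\chi$ has a unique zero $-w$, where
$$w=\tfrac12\gamma(1+b)+O(\gamma^3),\qquad\cot w=\frac2\gamma-\frac\kappa\alpha+O(\gamma). \tag{9}$$

Four facts follow.

- **(a)** Always $-w-o(1)\le y\le\sqrt\gamma$, by comparing $j$ with $j+q$ in (8).
- **(b)** If $j\ge q$, then $y=-w+o(1)$, by also comparing $j$ with $j-q$.
- **(c)** If $j<q$, then $\theta$ is within $2\sqrt\gamma$ of $-j\Delta$, modulo $\pi$.
- **(d)** If $-3w/4\le\theta\le2\gamma$, then $j=0$.

To see (d), note that (c) excludes $1\le j<q$. If $j\ge q$, then (b) gives $s=\Delta-w-\theta+o(1)\ge\Delta/2$. By (7), $C_j\ge1+\gamma\Delta/2-o(1)$, whereas $C_0\le1+4\gamma^2$. This contradicts optimality for small $\gamma$.

*Step 3: The recurring cycle.* Suppose $j\ge q$ at some time. By (b) and (9), the next transmission occurs at
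$$\omega=2/\gamma-\kappa/\alpha_i+O(\gamma).$$
Its successive images under $P$ have $\omega=k/\gamma-\kappa/\alpha_i+O(\gamma)$. For $3\le k\le N-1$, they lie in the arc of (d). Hence $N-2$ consecutive transmissions take place.

They leave the state at $\omega=-\kappa/\alpha_i+O(\gamma)$, that is, at $\theta=\vartheta_i+O(\gamma)$. Since $0<f_i<1$, (c) shows that the next silent period again has $j\ge q$. By (b), $s=f_i\Delta+O(\gamma)$, so
$$j=\Lambda N\big(f_i+O(\gamma)\big).$$
The cycle repeats forever, and (6) gives the required rates.

*Step 4: The other trajectories.* Suppose $j<q$ always. Among any $N$ successive points of a $P$-orbit, one has $\omega\in[0,1/\gamma)$, where (a) forbids transmission. Thus, after the initial step, bursts contain at most $N-1$ transmissions.

By (c), the direction just after each burst belongs to $\mathcal E=\{|\cot\theta|\le q\}$. Two successive such directions $\theta,\theta'$ satisfy
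$$\theta=P^{-k}(\theta')-j\phi,\qquad1\le k<N,\quad1\le j<q, \tag{10}$$
where $P^{-k}$ acts on directions. Writing $\zeta=\cot\theta$, one has
$$\frac{d\theta}{d\omega}=\frac{1+\zeta^2/H^2}{1+\zeta^2}\le\frac1{\zeta^2}+\frac1{H^2}.$$
On $\mathcal E$, one has $|\omega|\le q$ and $d\omega/d\theta\le1+q^2$. On $P^{-k}(\mathcal E)$, one has $|\zeta|\ge\min(k,N-k)/(2\gamma)$. The suprema over $\mathcal E$ of the derivatives of all the maps (10) therefore add up to at most
$$q(1+q^2)\Big(\frac{4\pi^2}3\gamma^2+\frac N{H^2}\Big)\le24q(1+q^2)\gamma^2<1 .$$
As in Step 4 of the proof of Theorem 2, the initial states of these trajectories form a null set. Step 5 of that proof also applies, because the bursts and the silent periods have bounded lengths. ∎

***Proof of Theorem 4:*** Represent the holds $1$ and $N+1$ by the letters $0$ and $1$. If ones have frequency $f$, the transmission rate is $1/(1+Nf)$. Taking $N$ large and changing $r$ slightly, assume $r=1/(1+Nf)$ for a continuous function $f$ with values in $(0,1)$. It suffices to approximate the frequency $f(\alpha)$ uniformly.

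*Step 1: A rule with finite memory.* Take a fine grid $\alpha_-=a_0<\dots<a_p=\alpha_+$ and an integer $m>p+2/\min f$. For $\ell$ much larger than $m$, choose binary words $w_0,\dots,w_p$ of length $\ell$. Each $w_i$ begins and ends with $1$, contains no $m$ consecutive zeros, and has a frequency of ones close to $f(a_i)$. A *frame* is a word
$$0^m1\;b_1\cdots b_p\;w_{b_1+\dots+b_p},\qquad b_i\in\{0,1\}.$$
Its length is $L=m+1+p+\ell$, and the marker $0^m1$ occurs only at its start.

Assign a threshold $a(\sigma)$ to every history $\sigma\in\{0,1\}^L$ as follows.

- Suppose $\sigma$ ends with a proper prefix of a frame which includes the marker. This prefix is unique. If its next position is $b_i$, set $a(\sigma)=a_i$. Otherwise, prescribe the next letter of the frame.
- For any other $\sigma$, prescribe $1$ if it ends with $0^m$, and prescribe $0$ otherwise.
- Where $1$ is prescribed, set $a(\sigma)=\alpha_-/2$. Where $0$ is prescribed, set $a(\sigma)=2\alpha_+$.

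Consider any sequence which obeys the following rule, for a sufficiently small $\nu>0$:
$$\text{the letter after }\sigma\text{ is }\begin{cases}1,&\alpha>(1+\nu)a(\sigma),\\0,&\alpha<(1-\nu)a(\sigma).\end{cases} \tag{11}$$
From any initial history, such a sequence is eventually a concatenation of frames. In each subsequent frame, $a_{b_1+\dots+b_p}$ is within two grid steps of $\alpha$. Its frequency of ones is therefore as close to $f(\alpha)$ as desired, uniformly in $\alpha$.

*Step 2: Linear representation.* Let $X$ be the complex space with an orthogonal basis indexed by $\{0,1\}^{L+1}$. For $\sigma\in\{0,1\}^L$, letters $t,t'$, and small $\kappa>0$, define
$$P_te_{t'\sigma}=e_{\sigma t},\qquad|e_{\sigma0}|^2=1+\kappa/a(\sigma),\qquad|e_{\sigma1}|^2=1 .$$
Both matrices preserve the sum of the coordinates. Any product of $L+1$ of them maps $x$ to this sum times the basis vector which records the letters used. Initial states with zero sum form a null set and are excluded.

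*Step 3: ZOH.* Apply Lemma 2. Here $G$ is a multiple of $|x|^2$, so $\eta'$ can be chosen to give $c_t=|P_tx|^2+t\kappa|x|^2/\alpha$. The ranges of $P_0$ and $P_1$ are orthogonal. Hence $c_t\ge c_1+\kappa|x|^2/\alpha$ for $t\ge2$, and only the two letters are ever used. At $x=e_{t'\sigma}$,
$$c_0-c_1=\kappa\Big(\frac1{a(\sigma)}-\frac{1+O(\kappa)}\alpha\Big). \tag{12}$$
Choosing $\kappa$ and then $\varepsilon$ small makes every optimal schedule obey (11) after its first $L+1$ letters.

*Step 4: NFNC.* Use the state $(x^0,\dots,x^N)\in X^{N+1}$, with squared norm $|x^0|^2+\beta\sum_{l\ge1}|x^l|^2$. Exclude the null set on which the coordinates of $x^0$ sum to zero. Fix a scalar $h$ with $h^2>2\|P_0\|^2$, and define
$$A(x^0,\dots,x^N)=(x^1,\dots,x^N,x^N),$$
$$(A+K)(x^0,\dots,x^N)=\varepsilon(P_0x^0,hx^0,\dots,hx^0,P_1x^0).$$
Let $\eta=\kappa/(1+(N-1)h^2)$, and consider a transmission with $x^0=x$.

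After $N$ silent steps the state is constant and nonzero, so waiting longer is not optimal. For the other options, divide the subsequent cost by $\varepsilon^2(\alpha+\eta)$ and use (3). Up to errors which are arbitrarily small relative to $|x|^2$ when $\beta$ and then $\varepsilon$ are small, the costs are as follows.

- With no silent step, the cost is $c_0=|P_0x|^2$.
- With $1$ to $N-1$ silent steps, it is at least $h^2|x|^2$, which is worse.
- With $N$ silent steps, it is $c_1=|P_1x|^2+\frac\eta{\alpha+\eta}\big(|P_0x|^2+(N-1)h^2|x|^2\big)$.

Again only the two letters are used, and they act on $x^0$ by $\varepsilon P_0$ and $\varepsilon P_1$. At basis vectors, (12) holds. Rule (11) follows as in Step 3. ∎

## References

[1] A. Heydari, "Optimal triggering of networked control systems," arXiv:1412.5676, 2014.

[2] Y. Xu and J. Hespanha, "Optimal communication logics in networked control systems," in *IEEE Conf. Decision and Control*, pp. 3527–3532, 2004.

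[3] J. Chakravorty and A. Mahajan, "Fundamental limits of remote estimation of autoregressive Markov processes under communication constraints," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[4] T. Soleymani, J. S. Baras, S. Hirche, and K. H. Johansson, "Value of information in feedback control: Global optimality," arXiv:2103.14012.

[5] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Applied Probability*, vol. 25A, pp. 287–298, 1988.

[6] R. Postoyan, R. G. Sanfelice, and W. P. M. H. Heemels, "Explaining the 'mystery' of periodicity in inter-transmission times in two-dimensional event-triggered controlled systems," *IEEE Trans. Automatic Control*, vol. 68, 2023.

[7] A. Rajan and P. Tallapragada, "Asymptotic behavior of inter-event times in planar systems under event-triggered control," arXiv:2201.02090.

[8] G. de A. Gleizer and M. Mazo Jr., "Chaos and order in event-triggered control," arXiv:2201.04462.

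[9] H. Suzuki, S. Ito, and K. Aihara, "Double rotations," *Discrete and Continuous Dynamical Systems*, vol. 13, pp. 515–532, 2005.

[10] G. Debreu, "Excess demand functions," *J. Mathematical Economics*, vol. 1, pp. 15–21, 1974.

[11] M. Boldrin and L. Montrucchio, "On the indeterminacy of capital accumulation paths," *J. Economic Theory*, vol. 40, pp. 26–39, 1986.

[12] D. Maity, M. H. Mamduhi, S. Hirche, K. H. Johansson, and J. S. Baras, "Optimal LQG control under delay-dependent costly information," arXiv:1806.11206.

[13] V. Vapnik, *The Nature of Statistical Learning Theory*. Springer, 1995.

[14] G. H. Hardy and E. M. Wright, *An Introduction to the Theory of Numbers*, 5th ed. Oxford University Press, 1979.

[15] D. Antunes and W. P. M. H. Heemels, "Rollout event-triggered control: Beyond periodic control performance," *IEEE Trans. Automatic Control*, vol. 59, 2014.
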